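# The Worst Local Minima of Neural Collapse with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2021) proved that the cross-entropy unconstrained feature model with weight decay has no spurious local minima when the feature dimension $d$ exceeds the number of classes $K$. Since $K$ well-separated features fit in dimension $O(\log K)$, one may hope for an approximate version of this theorem at much smaller $d$. We determine how much survives. For $\log_2K\le d\le K$ and an unpenalized bias, we show that *(i)* every second-order critical point has loss within a factor $O(K^2/d^2)$ of the global minimum, for every weight decay, and *(ii)* this is tight up to a factor $d^{o(1)}$. For a number of classes within a factor two of any prescribed value, and for small weight decay, we construct local minimizers whose loss is $K^2/d^{2+o(1)}$ times the global minimum in the same dimension. Hence the condition $d>K$ cannot be relaxed to $d\ge K^{1-\varepsilon}$, even if one asks only for a constant-factor approximation. The minimizers come from long, infinitesimally rigid sphere packings built from Reed–Solomon codes.

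## 1 Introduction

Late in the training of a classifier, the last-layer features of each class tend to concentrate at one point, and these points form a regular simplex. Papyan, Han and Donoho [2] named this *neural collapse*. It is usually studied in the *unconstrained feature model* [3, 4], where the features are free variables.

***A Benign Landscape in High Dimension.*** Zhu et al. [1] showed that for $d>K$ and every choice of weight decay, each second-order critical point of this model is a global minimizer. They singled out $K\gg d$, which arises in retrieval and recommendation, as an open regime.

***Towards Fewer Dimensions: Approximate Optimality.*** For $d<K-1$ the simplex no longer fits, so it is natural to ask only that local minima be nearly optimal. There is plenty of room for good solutions, since a ball of radius $2$ in $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1$. The question is whether this room also rules out bad local minima.

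**Contributions of This Work.**

- ***A Guarantee for Every Weight Decay.*** Every second-order critical point is within a factor $O(K^2/d^2)$ of optimal (Theorem 3.1).
- ***A Matching Lower Bound.*** Local minimizers attain the factor $K^2/d^{2+o(1)}$ (Theorem 3.2). A constant-factor guarantee for all weight decays therefore needs $d=K^{1-o(1)}$.
- ***Long Rigid Packings with Few Balls.*** We construct locally optimal clusters of at most $d^{1+\varepsilon}$ unit-diameter balls in $\mathbb R^d$ whose radius is a power of $d$.

| | Dimension | Points studied | Result |
|---|---|---|---|
| [1] | $d>K$ | second-order critical | optimal |
| [5] | $d=K$ | second-order critical | optimal |
| [6, 7] | $d<K$, normalized features | global minimizers | geometry of the optimum |
| This paper | $\log_2K\le d\le K$ | second-order critical | worst ratio $K^2/d^{2+o(1)}$ |

*Table 1: Results for the cross-entropy loss.*

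**Relationship to Prior Work.** Gu and Shen [5] extended the theorem of [1] to $d=K$. Jiang et al. [6] and Alcala et al. [7] describe global minimizers for many classes. The link between vanishing regularization and margin maximization goes back to Rosset, Zhu and Hastie [8]. Ji et al. [9] studied the margin problem for unconstrained features.

- ***Low-Rank Factorizations.*** Burer–Monteiro factorizations of Max-Cut type can have spurious local minima at large rank [10, 11]. However, at rank $d$ all of them are within $O(1/d)$ of optimal, relative to the range of the objective [12]. Our lower bound shows that no such inequality holds here uniformly in the weight decay.
- ***Rigidity.*** Sphere clusters of least second moment were studied in [13]. We certify local optimality by the classical combination of infinitesimal rigidity and a positive stress [14, 15]. Ma et al. [16] lock rigid layers together by contacts to obtain exponentially large jammed codes. Our difficulty is the opposite one of using almost linearly many points. Placing the parts of a graph at the vertices of a simplex is an idea from work on rigid partitions [17]. The arithmetic inputs are Weil's bound and a theorem of Bank, Bary-Soroker and Rosenzweig [18].

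**Notations and Organization.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $J$ for the all-ones matrix. Section 2 sets up the model, Section 3 states the results and Section 4 discusses open problems. The proofs are in the appendices.

## 2 The Problem Setup

### 2.1 The Unconstrained Feature Model

With $K\ge2$ classes and $n$ samples per class, the objective of [1] is

$$
f(W,H,b)=\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\mathcal L_{\rm CE}(Wh_{k,i}+b,y_k)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2+\frac{\lambda_b}2|b|^2 .
$$

Here $W\in\mathbb R^{K\times d}$, the matrix $H$ collects the features $h_{k,i}\in\mathbb R^d$, and $y_k$ is the label of class $k$. We take $\lambda_W,\lambda_H>0$ and $\lambda_b\ge0$. Let $f^\star$ be the global minimum *in the same dimension $d$*. A *second-order critical point* has zero gradient and positive semidefinite Hessian.

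### 2.2 Reduction to One Sample per Class

Put $\mu=K\sqrt{n\lambda_W\lambda_H}$ and $\nu=K\lambda_b$. For $W,H\in\mathbb R^{K\times d}$ with rows $w_k,h_k$, define

$$
F(W,H,b)=\sum_k\log\sum_j e^{\langle w_j-w_k,h_k\rangle+b_j-b_k}+\frac\mu2\big(\|W\|^2+\|H\|^2\big)+\frac\nu2|b|^2 .
$$

Divide the classifier by $(n\lambda_H/\lambda_W)^{1/4}$ and multiply the features by the same factor. Then $Kf=\frac1n\sum_iF(W,H_i,b)$, where $H_i$ holds the $i$th sample of each class. So $Kf^\star=F^\star:=\min F$, and repeating features turns a local minimizer of $F$ into one of $f$.

Conversely, at a critical point of $f$ the features of a class minimize the same strictly convex function, so they coincide. Every second-order critical point of $f$ therefore comes from one of $F$. All proofs work with $F$.

## 3 Main Theoretical Results

### 3.1 An Upper Bound for All Second-Order Critical Points

**Theorem 3.1 (Approximate Optimality).** *Let $\lambda_b=0$ and $K\le2^d$. For all $n$, $\lambda_W$ and $\lambda_H$, every second-order critical point satisfies*

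$$f\le C\,(1+K/d)^2f^\star,$$

*where $C$ is an absolute constant.*

The idea is that a class far from the origin can slide inward unless at least $d$ nearby classes hold it in place. A stable configuration thus spends $d$ classes per unit of length. The proof is in Appendix B.

### 3.2 Local Minimizers That Match the Bound

**Theorem 3.2 (Polynomially Bad Local Minima).** *For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$ and $d^{1+\varepsilon}\le\bar K\le2^d$. Then there are an integer $K\in[\bar K/2,\bar K]$ and $\eta\in(0,1)$ such that, whenever*

$$\mu\le\eta\qquad\text{and}\qquad\nu\log(1/\mu)\le\eta\mu,$$

*the objective with $K$ classes in dimension $d$ has a local minimizer at which*

$$f\ge\frac{K^2}{d^{2+\varepsilon}}\,f^\star .$$

For small $\mu$, the problem approaches that of packing $K$ equal balls with least second moment. We build a packing with two long arms that cannot bend or twist. Its cross-sections are cosets of a Reed–Solomon-type code, and polynomials that split into linear factors supply the contacts between them. The proof is in Appendix C.

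Let $\mathcal R(\bar K,d)$ be the supremum of $f/f^\star$ over all local minimizers of all instances with $\lambda_b=0$, dimension $d$ and at most $\bar K$ classes.

**Corollary 3.3 (The Worst-Case Ratio).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for $2\le d\le\bar K\le2^d$,*

$$c_\varepsilon\frac{\bar K^2}{d^{2+\varepsilon}}\le\mathcal R(\bar K,d)\le4C\,\frac{\bar K^2}{d^2}.$$

The lower bound is trivial when $d$ is bounded or $\bar K<d^{1+\varepsilon/2}$. Otherwise it follows from Theorem 3.2 with $\varepsilon/2$.

**Remark.**

- **The Dimension Requirement.** Taking $\bar K=d^{1+\varepsilon}$ gives a ratio of at least $d^\varepsilon/4$. At $d\approx\sqrt K$ the ratio is $K^{1-o(1)}$.
- **Penalized Biases.** Theorem 3.2 allows $\lambda_b>0$, including three equal penalties. Fix $\mu\le\eta$ and set $\lambda_W=\lambda_H=\lambda_b=\mu/(K\sqrt n)$. Then $\nu=\mu/\sqrt n$, so the hypothesis holds for all large $n$.
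- **What Is Lost.** The bad minimizers classify every sample correctly, and both $f$ and $f^\star$ tend to zero with $\mu$. The ratio reflects the margin. The proof shows that their smallest logit margin, divided by $\|W\|^2+\|H\|^2$ in the normalization of $F$, is asymptotically worse than the best possible by a factor of at least $K^2/d^{2+\varepsilon}$.

## 4 Conclusion

Below $d=K$, the worst local minimum of the model with a free bias is $K^2/d^{2+o(1)}$ times the optimum. Three questions remain.

**The Subpolynomial Factor.** Our construction needs $K/d\to\infty$. We do not know whether the worst ratio tends to $1$ when $K/d$ is fixed.

**Other Regularization Regimes.** The threshold $\eta$ is not explicit. Neither theorem treats the model without a bias.

**Random Initialization.** Theorem 3.2 concerns the landscape. It does not say how often training reaches these minimizers.

# Appendices

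Appendix A collects definitions and quoted results. Appendices B and C prove the two theorems, each giving the main proof before its supporting lemmas.

## A Basics

A *framework* is a graph on a finite set of points in Euclidean space. A *load* assigns a vector to each point. It is an *equilibrium load* if its total force and total torque vanish. A *stress* $\omega$ assigns a real weight to each edge. It *resolves* the load

$$x\mapsto\sum_{x'}\omega_{xx'}(x-x'),$$

which is always an equilibrium load. A *self-stress* resolves the zero load.

The *strain* of a velocity field $u$ on a pair is $\langle x-x',u(x)-u(x')\rangle$. We call a framework *rigid* if its points affinely span the space and zero strain on the edges forces $u(x)=Bx+v$ with $B$ antisymmetric. This is infinitesimal rigidity. We use two standard facts:

- The complete graph on an affinely spanning set is rigid.
- A rigid framework resolves every equilibrium load.

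**Definition A.1 (Stable Packing).** A *packing* is a finite set whose points are at mutual distance at least $1$. Pairs at distance $1$ are *contacts*. A packing is *stable* if some set of contacts forms a rigid framework and carries a strictly positive stress resolving the load $x\mapsto x$.

Let $V_j$ be the space of polynomials of degree at most $j$ over $\mathbb F_q$.

**Lemma A.2 ([18], Propositions 3.1 and 3.6).** *Let $h_0,M\in\mathbb F_q[x]$ be coprime, with $k=\deg h_0>\deg M+3$. The fraction of $h_0+MV_3$ that factors into linear factors is $1/k!+O_k(q^{-1/2})$, in every characteristic.*

**Lemma A.3 (Weil; see [19]).** *A nonprincipal Dirichlet character $\Xi$ modulo $M\in\mathbb F_q[x]$ satisfies $\big|\sum_{\gamma\in\mathbb F_q}\Xi(x-\gamma)\big|\le(\deg M-1)\sqrt q$.*

## B Proof of Theorem 3.1

### B.1 Main Proof

Take a second-order critical point of $F$. Let $P_{jk}$ be the softmax probability of class $j$ at the feature $h_k$, and put $s_k=1-P_{kk}$. By Lemma B.1, $W=H=:X$, the matrix $P$ is symmetric, and

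$$
\mu x_k=\sum_jP_{jk}(x_k-x_j),\qquad P_{jk}\le e^{-|x_j-x_k|^2/2},\qquad P_{kk}\ge\frac1K,\tag{1}
$$

$$
\sum_jP_{jk}\langle u,x_j-x_k\rangle^2\ge s_k-\mu\quad\text{for all unit vectors }u.\tag{2}
$$

If $\mu\ge1$, Lemmas B.1 and B.2 give $F\le K\log K\le F^\star$. So assume $\mu<1$, and put $t=\log(K/\mu)$ and $r=4\sqrt t$. Since $t\ge\log2$, for each $k$ we have

$$
\sum_{j:\,|x_j-x_k|>r}P_{jk}|x_j-x_k|^2\le16Kte^{-8t}<\mu.\tag{3}
$$

**Distant classes have $d$ neighbors.** By (1) and (3), $\mu|x_k|<s_kr+\mu/r$. Hence $|x_k|\ge3r$ implies $s_k>2\mu$. Such an $x_k$ has at least $d$ other classes within distance $r$. Otherwise some unit vector $u$ is orthogonal to all the corresponding differences, and (2) contradicts (3).

**There are no long gaps.** Let $\rho=\max_k|x_k|$, and measure height in the direction of a longest $x_k$. For $3r\le\theta\le\rho$, we claim that some class has height in $[\theta,\theta+r]$.

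If not, the set $S$ of classes above this interval is nonempty. Sum the height component of the first identity in (1) over $S$. Terms inside $S$ cancel, so the right side is less than $|S|\mu/r$ by (3). The left side exceeds $4r|S|\mu$, a contradiction.

Thus each interval $[\theta-r,\theta+2r]$ contains the heights of at least $d$ classes. Taking $\theta=3r,7r,11r,\dots$ gives $\rho\le3r+4rK/d$. Therefore

$$\mu\|X\|^2\le256\,\mu Kt\,(1+K/d)^2.$$

**The cross-entropy term.** Convexity on $[1/K,1]$ gives $-\log P_{kk}\le2s_k\log K$. By (1), $\sum_{j,k}P_{jk}|x_j-x_k|^2=2\mu\|X\|^2$. Summing (2) over $k$ and over an orthonormal basis then gives

$$\sum_ks_k\le\mu K+2\mu\|X\|^2/d.$$

As $\log K\le d\log2$, we obtain $F\le2\mu Kt+4\mu\|X\|^2$. Lemma B.2 gives $F^\star\ge\mu Kt/2$, and the theorem follows. ∎

### B.2 Supporting Lemmas

**Lemma B.1.** *Let $\nu=0$. At a critical point of $F$, we have $W=H$, $P=P^\top$, $F\le K\log K$ and (1). At a second-order critical point, (2) also holds.*

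*Proof.* Put $Q=I-P$ and $Z=WH^\top$. The gradient equations are

$$QH=\mu W,\qquad Q^\top W=\mu H,\qquad P\mathbf 1=\mathbf 1.$$

So $P$ is doubly stochastic and has operator norm $1$. For $Y=W-H$, expanding gives

$$
\mu\|Y\|^2+\langle Y,QY\rangle=\langle W,QH\rangle-\langle H,QW\rangle=-\sum_{j,k}(P_{jk}-P_{kj})Z_{jk}.
$$

The matrix $P-P^\top$ has zero row and column sums, so we may replace $Z_{jk}$ by $\log P_{jk}$. The right side becomes $-\sum_{j<k}(P_{jk}-P_{kj})\log(P_{jk}/P_{kj})\le0$. Both terms on the left are nonnegative. Hence $W=H$ and $P=P^\top$.

Now $P_{jk}^2=P_{jk}P_{kj}=P_{jj}P_{kk}e^{-|x_j-x_k|^2}$. The Gaussian kernel is positive semidefinite, hence so is $P$. Together with $P\mathbf 1=\mathbf 1$, this gives $P\succeq J/K$. This proves (1). Expanding $\log P_{jk}$ also gives

$$-\sum_{j,k}P_{jk}\log P_{jk}=-\sum_k\log P_{kk}+\langle Q,Z\rangle=F,$$

so $F\le K\log K$.

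For (2), move both $w_k$ and $h_k$ with velocity $u$, and move $b_k$ with velocity $-\langle u,x_k\rangle$. Put $a_j=\langle u,x_j-x_k\rangle$. The logits of sample $k$ have velocities $a_j$, up to a common shift. For sample $j\ne k$, only logit $k$ moves, with velocity $a_j$. The Hessian of log-sum-exp is a variance, so these velocities contribute at most $2\sum_jP_{jk}a_j^2$ to the second derivative of $F$. The acceleration of $Z_{kk}$ contributes $-2s_k$, and the penalty contributes $2\mu$. The total is nonnegative. ∎

**Lemma B.2.** *If $\mu\le1$, then $F^\star\ge\mu(K-1)\log(K/\mu)$. If $\mu\ge1$, then $F^\star\ge K\log K$.*

*Proof.* Let $\mu\le1$. Apply $\log\sum_je^{z_j}\ge\sum_jp_j(z_j-\log p_j)$ with the columns of $P^\circ=(1-\mu)I+\mu J/K$. The biases cancel, so the cross-entropy term is at least

$$-\sum_{j,k}P^\circ_{jk}\log P^\circ_{jk}-\mu\langle I-J/K,WH^\top\rangle.$$

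The penalty dominates the last term. The off-diagonal entries give the first claim. The second follows from the full sum at $\mu=1$ and monotonicity in $\mu$. ∎

## C Proof of Theorem 3.2

### C.1 Main Proof

By Lemma C.1, it suffices to construct a stable packing $X$ of $K$ points in $\mathbb R^d$ with $\|X\|^2/K\ge5K^2/d^{2+\varepsilon}$.

Fix $k_0=\lceil100/\varepsilon\rceil$, and let $q$ be the least power of $4$ with $q^{k_0}\ge d^2$. Then $q<4d^{2/k_0}$. Put

$$m=\sqrt q-1,\qquad\ell=m^2+20,\qquad D=d-1-\ell(q-1).$$

For large $d$, we have $D\ge d/2$ and $q^{20}\le D\le q^{k_0/2}$.

**The planar base.** Let $\mathbb T$ be the triangular lattice with minimum distance $1$. The *type* of a point of $\frac1m\mathbb T$ is its coset modulo $\mathbb T$. A *bar* joins two points of the same type at distance $1$. A *link* joins two points at distance $1/m$. For each integer $L\ge C_1m^2$, Lemma C.2 gives a finite set $\Omega\subset\frac1m\mathbb T$ with the following properties. The constants are absolute.

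- **(P1)** $|\Omega|=3m^2L^2(1+O(1/m))$, and $\sum_{y\in\Omega}|y|^2\ge c_1L^6$.
- **(P2)** A strictly positive stress $\omega$ on the bars resolves $y\mapsto y$.
- **(P3)** Some self-stress $\sigma$ on bars and links is positive on every link.
- **(P4)** $\Omega$ has an ordering that starts with a triangle of links. Each later point is joined to earlier points by two nonparallel edges, at least one of which is a link.

**The fibers.** Lemma C.6 gives sets $Z_\tau\subset\mathbb R^{d-2}$ for $\tau\in\mathbb F_q$, each with $Dq^{21}$ points. They have the following properties for $\tau\ne\tau'$.

- **(Z1)** $Z_\tau$ is a stable packing, with all its contacts as edges.
- **(Z2)** $|z-z'|^2\ge1-m^{-2}$ for $z\in Z_\tau$ and $z'\in Z_{\tau'}$. Pairs with equality are called *tight*.
- **(Z3)** Let $y,y'\in\mathbb R^2$. A velocity field on $(\{y\}\times Z_\tau)\cup(\{y'\}\times Z_{\tau'})$ with zero strain on the contacts of each set and on the tight pairs has zero strain on all pairs.
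- **(Z4)** Some positive weights on the tight pairs sum to $1$ at each point. The load they resolve in $\mathbb R^{d-2}$ restricts to an equilibrium load on each of $Z_\tau$ and $Z_{\tau'}$.

Give the $m^2\le q$ types distinct labels $\tau\in\mathbb F_q$, and set

$$X=\{(y,z):y\in\Omega,\ z\in Z_{\tau(y)}\}.$$

This is a packing. Two points of the same type differ by at least $1$ in $y$ or in $z$. Two points of different types have squared distance at least $m^{-2}+(1-m^{-2})$.

We use three kinds of contacts: those inside a fiber, the pairs $(y,z),(y',z)$ over a bar, and the tight pairs over a link.

**Rigidity.** Let $u$ have zero strain on these contacts. By (Z3), it has zero strain on all pairs over the initial triangle. These points affinely span $\mathbb R^d$. After subtracting an infinitesimal isometry, we may therefore assume that $u$ vanishes there.

Proceed in the order (P4). Suppose $y$ is linked to an earlier $y'$. By (Z3), $u(y,z)$ is orthogonal to $(y-y',z-z')$ for all $z'\in Z_{\tau(y')}$. These vectors span $\mathbb R(y-y')\oplus\mathbb R^{d-2}$. The second edge at $y$ supplies the remaining direction, so $u(y,z)=0$.

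**Stress.** Let $\zeta>0$ be small. Over each bar use the weight $\omega+\zeta\sigma$. Over each link use $\zeta\sigma$ times the weights in (Z4). Inside the fibers use the stress in (Z1).

The resolved load has $y$-component exactly $y$. Its $z$-component is $z$ plus $\zeta$ times a fixed equilibrium load on each fiber. Each fiber is rigid, so an $O(\zeta)$ change in its stress cancels this error. All weights are positive for small $\zeta$. Hence $X$ is stable.

**Size.** We have $K=3m^2L^2Dq^{21}(1+O(1/m))$. The least admissible $L$ gives $K=O(q^{24}d)$, which is below $d^{1+\varepsilon}$ for large $d$. So some admissible $L$ gives $K\in[\bar K/2,\bar K]$. Since $K\asymp q^{22}dL^2$, property (P1) yields

$$\frac{\|X\|^2}K\gtrsim\frac{L^4}q\gtrsim\frac{K^2}{q^{45}d^2}\gtrsim\frac{K^2}{d^{2+0.9\varepsilon}}.$$

This exceeds $5K^2/d^{2+\varepsilon}$ for large $d$. ∎

### C.2 Supporting Lemmas: From Packings to Local Minimizers

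**Lemma C.1.** *Let $X$ be a stable packing of $K\le2^d$ points in $\mathbb R^d$. If $\mu$ and $\nu\log(1/\mu)/\mu$ are small enough, then $F$ has a local minimizer with $F\ge\frac{\|X\|^2}{5K}F^\star$.*

*Proof.* We first show that every nearby packing $X'$ outside the $O(d)$-orbit of $X$ has $\|X'\|>\|X\|$. The packing $X$ is centered, since $x\mapsto x$ is an equilibrium load. Centering an uncentered $X'$ strictly lowers its norm. So we may assume that $X'$ is centered and is rotated to be closest to $X$. Then $U=X'-X$ is orthogonal to the infinitesimal isometries.

Let $s_e\ge0$ be the increase in the squared length of the edge $e$. Rigidity gives $\sum_es_e\ge c\|U\|-O(\|U\|^2)$ for some $c>0$. The stress gives

$$\|X'\|^2-\|X\|^2=\sum_e\omega_es_e+O(\|U\|^2),$$

which is positive for small $U\ne0$.

Now put $t=\log(1/\mu)$, and take any sequence with $\mu\to0$ and $\nu t/\mu\to0$. Define

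$$\tilde F(W,H,b)=\frac{F(\sqrt{2t}\,W,\sqrt{2t}\,H,2tb)}{2\mu t}.$$

For any packing $X'$, set $W=H=X'$ and $b_k=-|x'_k|^2/2$. The logit margins are $t|x_j'-x_k'|^2\ge t$, so $\tilde F\to\|X'\|^2$. A maximal packing in the ball of radius $2$ has at least $2^d$ points, by volume. Hence $\min\tilde F\le4K+o(1)$.

Minimize $\tilde F$ over all $b$ and over $(W,H)$ in a small fixed closed neighborhood of the orbit of $(X,X)$. The minimum is attained, because we may center $b$ and the loss is then coercive in $b$. Its value is at most $\|X\|^2+o(1)$. So the cross-entropy at the minimizer is $O(\mu t)$, which forces

$$\langle w_k-w_j,h_k\rangle+b_k-b_j\ge\tfrac12-o(1)\qquad(j\ne k).$$

Add the inequalities for $(j,k)$ and $(k,j)$. Every limit point $(W,H)$ then satisfies $\langle w_k-w_j,h_k-h_j\rangle\ge1$. So $X'=(W+H)/2$ is a packing near the orbit of $X$, and

$$\|X'\|^2+\tfrac14\|W-H\|^2=\tfrac12(\|W\|^2+\|H\|^2)\le\|X\|^2.$$

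Thus $W=H$ lies in the orbit of $X$. The minimizers are eventually interior, so they are local minimizers of $\tilde F$. Their values tend to $\|X\|^2$. ∎

### C.3 Supporting Lemmas: The Planar Base

**Lemma C.2.** *For odd $m\ge3$ and integers $L\ge C_1m^2$, there is a set $\Omega$ satisfying (P1)–(P4).*

Each type must balance on its own, although its coset is off center. We start from a hexagon and remove scattered interior points to bring its centroid to the origin.

*Proof.* Fix a small absolute constant $\delta>0$, and then a large $C_1$. Put $R=\lfloor\delta^2L^2\rfloor\ge2L$, $e_1=(1,0)$ and $e_2=(1/2,\sqrt3/2)$. Let

$$\mathcal H=\{ae_1+be_2\in\mathbb T:|a|,|b|,|a+b|\le L\}.$$

Let $\mathcal H^+$ be $\mathcal H$ with its three middle horizontal rows extended to all points whose first coordinate lies in $[-R,R]$. Call the added points *arm points*. Represent the types by $c=(ie_1+je_2)/m$ with $0\le i,j<m$. Put $S_c=\mathcal H^+$ if $j=0$, and $S_c=\mathcal H$ otherwise.

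**Step 1: a stress $\omega_0$ on $S_c$ resolving $x\mapsto x$.** We have $x=\frac23\sum_e\langle x,e\rangle e$, summed over the three lattice directions. Each lattice line meeting $\mathcal H$ does so in a symmetric segment $|\langle x,e\rangle|\le h$ with $h\ge L/2$. Give the edge with midpoint coordinate $s$ the weight $((h+\frac12)^2-s^2)/3$. This resolves $x\mapsto x$ on $\mathcal H$.

In $\mathcal H^+$, give each new slanted edge the weight $1/2$. The load still to be resolved is horizontal, outward and mirror symmetric, and it has size at least $L$ at each arm point. Resolve it along the three rows.

The *depth* of an edge on one of these segments or rows is the number of points beyond it, toward the nearer end. Every such edge has $\omega_0\ge L\cdot\text{depth}/6$. Within distance $4\delta L$ of the origin, $\omega_0=L^2/3+O(\delta L^2)$, except that it may be larger along the three middle rows.

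**Step 2: vacancies.** For each type, choose an even $k\equiv|S_c|\pmod m$ with $100L/\delta\le k\le100L/\delta+2m$. Then $T=(|S_c|-k)c$ lies in $\mathbb T$. Since $|S_c|\le4L^2$, we have $|T|/k\le\delta L/10$. Write $T=kv_0+k_1e_1+k_2e_2$ with $v_0\in\mathbb T$ and $0\le k_1,k_2<k$.

Greedily choose $k/2$ pairs $v_0\pm v$ with $v\in\mathbb T$ and $|v|\le\delta L/2$. Keep all chosen points, over all types, at distance at least $20$ from one another and from the horizontal axis. This is possible because only $O(m^2L/\delta)$ of the $\Theta(\delta^2L^2)$ choices are ever excluded.

Add $e_1$ to $k_1$ of the points and $e_2$ to $k_2$ of them. The resulting set $N_c$ of *vacancies* has sum $T$ and lies within distance $\delta L$ of the origin. Define

$$\Omega=\bigcup_c\big(c+(S_c\setminus N_c)\big).$$

Counting gives the first part of (P1). The middle row gives the second.

**Step 3: correcting the load.** Consider the load on $S_c$ that equals $c$ everywhere, plus $-(x+c)$ at each vacancy $x$. Its total force is $(|S_c|-k)c-T=0$, and its torque is $-T\wedge c=0$. We resolve it by a stress that is small compared with $\omega_0$.

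A force parallel to a lattice line can be moved along that line, at the cost of a stress of the same size on the edges passed. At arm points $c$ is horizontal, and we move these forces to the middle of their rows.

Move the other forces $c$ in rounds. At a point with $|x|>\delta L$, split the force along two lattice directions with $|\langle x,e\rangle|\ge|x|/2$. Move each part halfway to the midpoint of its segment, rounding to a lattice point. This multiplies $|x|^2$ by at most $0.9$, so $O_\delta(1)$ rounds suffice. In each round a point receives from $O(1)$ others, so these forces stay $O_\delta(1)$. An edge is passed only by forces that start beyond it. The stress used is thus $O_\delta(\text{depth})$, which is less than $\omega_0/2$.

An equilibrium load $(E_1,E_2)$, written in the basis $e_1,e_2$, remains in the rhombus $|a|,|b|\le2\delta L$. Relabel the rhombus as $\{0,\dots,N\}^2$. On each row and column the load has total size at most

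$$B=O(\delta^2L^2)+O(R)+O_\delta(L)=O(\delta^2L^2).$$

Put $r_b=\sum_{b'\le b}\sum_aE_1(a,b')$ and $s_a=\sum_{a'\le a}\sum_bE_2(a',b)$. Equilibrium gives $r_N=s_N=0$ and $\sum_br_b=\sum_as_a=:\Sigma$. Let $p(a)\propto(a+1)(N-a)$ be a probability vector on $\{0,\dots,N-1\}$. On the diagonal edge from $(a+1,b)$ to $(a,b+1)$, put the weight

$$r_b\,p(a)+s_a\,p(b)-\Sigma\,p(a)p(b).$$

These weights have marginals $r_b$ and $s_a$, and they are $O(B)$. Extended by zero, they change by $O(B/N)$ when an index changes by one. So they resolve a load of size $O(B/N)$ per point. In the remainder, first components sum to zero on each row and second components sum to zero on each column. Row and column edges resolve it with weights $O(B)$.

Adding these stresses to $\omega_0$, we resolve $x+c$ off the vacancies and $0$ on them.

**Step 4: removing the vacancies.** Around a vacancy, the weights $-1$ on the six spokes and $+1$ on the six rim edges form a self-stress. Add $L^2/3$ times it. The spokes now have weights $O(\delta L^2)$. They exert no net force on the vacancy, so they exert an equilibrium load on the rim.

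Delete the spokes, and resolve this load instead in the rigid ring of $18$ surrounding points. This changes weights by $O(\delta L^2)$, and the rings are disjoint. For small $\delta$, all weights stay positive. This proves (P2).

**Step 5: links.** Consider the $2m\times m$ parallelogram formed by all points $c$ and $c+e_1$. Each of its links lies on a straight chain of $m$ links whose ends are joined by a bar. The weights $1$ on the chain and $-1/m$ on the bar form a self-stress. Let $\sigma_0$ be the sum of these self-stresses.

The parallelogram is rigid through its links. Each type is rigid through its bars, being an edge-connected union of triangles. Each type shares two points with the parallelogram. So these edges together form a rigid framework on $\Omega$. Give every other link the weight $1$, cancel the resulting load in that framework, and add a large multiple of $\sigma_0$. This proves (P3).

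The points of $\Omega$ coming from $\mathcal H$ form a union of $m\times m$ blocks with isolated interior points removed. This is an edge-connected union of link triangles, and we order it triangle by triangle. Then order the points coming from the arms by the absolute value of their first coordinate. Each has an earlier neighbor along a horizontal link and another along a slanted bar. This proves (P4). ∎

### C.4 Supporting Lemmas: The Fibers

Here $q$ is a large power of $4$, and implied constants may depend on $k_0$. Let $A\subset\mathbb F_q$ be any set of size $\ell$. It omits $2\sqrt q-21$ points. A polynomial is *split* if it is a nonzero constant times a product of distinct factors $x-\alpha$ with $\alpha\in A$. Write $\mathrm e(v)=(-1)^{\operatorname{Tr}v}$, with the trace taken to $\mathbb F_2$. Every additive character of $V_{20}$ has the form $\mathrm e\circ\Lambda$ with $\Lambda$ linear over $\mathbb F_q$.

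We use Lemma A.2 in the following form.

**(★)** *If $k=\deg h_0>\deg M+3$ and $\pi=\gcd(h_0,M)$ is split, then the fraction of split polynomials in $h_0+MV_3$ is $1/(k-\deg\pi)!+O(q^{-1/2})$.*

To see this, divide by $\pi$ and apply Lemma A.2. Of the $q^4$ quotients, at most $q^3$ vanish at a given point and at most $q^2$ vanish doubly there. So only a fraction $O(q^{-1/2})$ have a root in $\mathbb F_q$ that is outside $A$, repeated, or shared with $\pi$.

A *progression* is a set $\mathcal F=h_0+MV_j$ with $j\in\{14,20\}$, $\gcd(h_0,M)=1$ and largest degree $k\le k_0+21$. Let $\mathcal S(\mathcal F)$ be its set of split members of degree $k$. Put $A'=\{\alpha\in A:M(\alpha)\ne0\}$.

**Lemma C.3 (Split Polynomials).** *Let $\mathcal F$ be a progression and $\mathcal S=\mathcal S(\mathcal F)$.*

*(a) We have $|\mathcal S|\asymp|\mathcal F|$. The matrix $N_{\alpha\beta}=\Pr_{h\in\mathcal S}[h(\alpha)=h(\beta)=0]$, indexed by $A'$, satisfies $N\succeq I/q$, and $N^{-1}\mathbf 1$ has positive entries.*

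*(b) Suppose $j=20$ and $A'=A$, and put $\mathcal T=\{a\in V_{20}:h_0+Ma\in\mathcal S\}$. For distinct $\alpha,\beta\in A$, the pair $(a(\alpha),a(\beta))$ takes every value in $\mathbb F_q^2$ on $\mathcal T$. No nontrivial additive character of $V_{20}$ is constant on $\mathcal T$.*

*Proof.* (a) Let $\pi$ be a product of $i\le2$ distinct factors $x-\alpha$ with $\alpha\in A'$. The members of degree $k$ divisible by $\pi$ form a fraction $q^{-i}(1+O(1/q))$ of $\mathcal F$. They are a union of cosets of $M\pi V_3$. Applying (★) gives the size of $\mathcal S$, and also

$$N=\frac kq\Big(I+\frac{k-1}qJ+E\Big),$$

where $E$ is symmetric with absolute row sums $O(q^{-1/2})$. So $N\succeq I/q$. The inverse of $I+\frac{k-1}qJ$ has $\ell_\infty$ operator norm at most $2$, and it sends $\mathbf 1$ to a vector with entries at least $1/k$. Positivity therefore survives the perturbation $E$.

(b) For the first claim, take a member $h_0+Ma$ of degree $k$ with the prescribed values of $a$. Apply (★) with modulus $M(x-\alpha)(x-\beta)$.

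For the second, let $\psi=\mathrm e\circ\Lambda$ be nontrivial. By counting dimensions, some nonzero $G\in V_4$ has $\Lambda(GV_3)=0$. For all but a fraction $O(1/q)$ of $a\in V_{20}$, the polynomial $h_0+Ma$ has degree $k$ and is coprime to $MG$. Both values of $\psi$ occur among these $a$. For each of them, (★) shows that $a+GV_3$ meets $\mathcal T$, and $\psi$ is constant on that coset. ∎

Every function on $\mathbb F_q$ that vanishes at $0$ is a combination of multiplicative characters $\vartheta$, each extended by $\vartheta(0)=0$.

**Lemma C.4 (Independence of Coordinates).** *Let $\mathcal F$ be $V_{20}$, or a progression $h_0+GV_{14}\subset V_{20}$ with $\deg G=6$. If $\Phi(h)=\sum_{\alpha\in A'}\sum_\vartheta c_{\alpha\vartheta}\,\vartheta(h(\alpha))$, then*

$$\mathbb E_{h\in\mathcal S(\mathcal F)}|\Phi(h)|^2\ge\frac{|c|^2}{2q}.$$

*Proof.* Take $G=1$ in the first case. Consider a cross term $\Xi(h)=\vartheta(h(\alpha))\overline{\vartheta'(h(\beta))}$, where $(\alpha,\vartheta)\ne(\beta,\vartheta')$ and the two characters are not both principal. Detect the congruence $h\equiv h_0$ by averaging over Dirichlet characters $\Theta$ modulo $G$. Each $\Theta\Xi$ is nonprincipal.

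The sum of $\Theta\Xi$ over monic split polynomials of degree $20$ is the twentieth elementary symmetric function of the values $\Theta\Xi(x-\gamma)$, $\gamma\in A$. Their first power sum is $O(\sqrt q)$ by Lemma A.3, and the other power sums have size at most $q$. By Newton's identities, the sum is $O(q^{10})$. There are $q-1$ leading coefficients, and $|\mathcal S|\gtrsim q^{15}$. So $\mathbb E\,\Xi=O(q^{-4})$, and these cross terms contribute $O(q^{-2})|c|^2$ in total.

A nonprincipal diagonal term contributes at least $|c_{\alpha\vartheta}|^2/2$.

Every $h\in\mathcal S$ has exactly $20$ roots in $A'$. So the principal part $\sum_\alpha b_\alpha1[h(\alpha)\ne0]$ equals $\sum_\alpha b'_\alpha1[h(\alpha)=0]$, where $b'=(J/20-I)b$. Since $|b'|\ge|b|$, its mean square is at least $|b|^2/q$ by Lemma C.3(a). ∎

The *coordinate characters* are the $\ell(q-1)$ functions $\chi(h)=\mathrm e(v\,h(\alpha))$ with $\alpha\in A$ and $v\ne0$. Put $\xi(h)=q^{-1/2}(\chi(h))_\chi$. Then

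$$|\xi(h)-\xi(h')|^2=2\,\#\{\alpha\in A:h(\alpha)\ne h'(\alpha)\}.$$

Write $\mathcal S_0=\mathcal S(V_{20})$. By Lemma C.4 and Parseval's identity at each $\alpha$,

$$
\mathbb E_{\mathcal S_0}\Big|\sum_\chi c_\chi(1-\chi)\Big|^2\ge\frac{|c|^2}{2q}.\tag{4}
$$

**Lemma C.5 (Rigidity of a Reed–Solomon Code).** *The framework on $\xi(V_{20})$ that joins $a$ to $a+h$ for all $h\in\mathcal S_0$ is rigid.*

*Proof.* The points affinely span, because the coordinate characters are distinct and nontrivial. Expand a velocity field as $u_\chi(a)=\chi(a)\sum_\psi c_{\psi\chi}\psi(a)$, over the additive characters $\psi$ of $V_{20}$. Its strain on the pair $(a,a+h)$ is

$$q^{-1/2}\sum_\psi\psi(a)\,(1+\psi(h))\,\Phi_\psi(h),\qquad\Phi_\psi=\sum_\chi c_{\psi\chi}(1-\chi).$$

So zero strain on the edges gives zero strain on all pairs, once we prove the following.

*Claim. Let $\Phi(h)=\sum_{\alpha\in A}\phi_\alpha(h(\alpha))$ with $\phi_\alpha(0)=0$, and let $\psi=\mathrm e\circ\Lambda$. If $\Phi$ vanishes on $\mathcal S_0\cap\ker\psi$, then it vanishes on $\ker\psi$.*

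**Case 1: no nonzero $G\in V_6$ has $\Lambda(GV_{14})=0$.** The $q^7\times q^{15}$ matrix $(\psi(h_1h_2))$, with $h_1\in V_6$ and $h_2\in V_{14}$, then has orthogonal rows. So its bilinear form has size at most $q^{22-7/2}$ on vectors with entries bounded by $1$.

Let $\Xi(h)=\vartheta(h(\alpha))\overline{\vartheta'(h(\beta))}$, with no restriction on the characters. Color $A$ red and blue uniformly at random. Apply the bound to $\Xi$ restricted to split $h_1$ with six red roots, and to $\Xi$ restricted to split $h_2$ with fourteen blue roots. The expected value of the form is

$$(q-1)\binom{20}62^{-20}\sum_{h\in\mathcal S_0}\psi(h)\Xi(h).$$

As $|\mathcal S_0|\asymp q^{21}$, we get $\mathbb E_{\mathcal S_0}\psi\Xi=O(q^{-7/2})$. Expanding $\Phi$ as in Lemma C.4 now gives

$$0=\mathbb E_{\mathcal S_0}(1+\psi)|\Phi|^2\ge\Big(\frac1{2q}-O(q^{-3/2})\Big)|c|^2.$$

Hence $\Phi=0$.

**Case 2: such a $G$ exists.** We may assume $\deg G=6$. Indeed, pick $\gamma\notin A$ with $G(\gamma)\ne0$, and apply $h\mapsto x^{20}h(\gamma+1/x)$. This gives the same problem for the set $\{1/(\alpha-\gamma):\alpha\in A\}$, with $G$ replaced by $x^6G(\gamma+1/x)$.

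Let $A_0$ be the set of roots of $G$ in $A$. At least half of $V_{20}$ lies in $\ker\psi$, so some $h_0\in\ker\psi$ is coprime to $G$. The progression $\mathcal F=h_0+GV_{14}$ lies in $\ker\psi$.

On $\mathcal S(\mathcal F)$, the sum $\sum_{\alpha\notin A_0}\phi_\alpha(h(\alpha))$ is constant, and $\sum_{\alpha\notin A_0}1[h(\alpha)\ne0]$ is a nonzero constant. Subtract a suitable multiple $\kappa$ of the second sum from the first, and apply Lemma C.4. It gives $\phi_\alpha(v)=\kappa\,1[v\ne0]$ for all $\alpha\in A\setminus A_0$. Thus

$$\Phi(h)=\kappa\,\#\{\alpha\in A:h(\alpha)\ne0\}+\Phi_0(h),$$

where $\Phi_0$ depends only on the values on $A_0$, and $\Phi_0(0)=0$.

Fix $h\in\ker\psi$, and consider the members of $V_{20}$ that agree with $h$ on $A_0$. At least half of them lie in $\ker\psi$. All but a fraction $O(1/q)$ have degree $20$ and a split greatest common divisor with $G$. Choose one with all these properties, and apply (★) with modulus $G$. We obtain $h'\in\mathcal S_0\cap\ker\psi$ that agrees with $h$ on $A_0$. Hence

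$$0=\Phi(h')=\kappa(\ell-20)+\Phi_0(h).$$

The choice $h=0$ gives $\kappa=0$. Then $\Phi(h)=\Phi_0(h)=0$ for every $h\in\ker\psi$. ∎

**Lemma C.6.** *If $q^{20}\le D\le q^{k_0/2}$, there are sets $Z_\tau\subset\mathbb R^{\ell(q-1)+D-1}$ of size $Dq^{21}$ satisfying (Z1)–(Z4).*

*Proof.* Fix an irreducible $g$ of degree $k_0$. Let $\rho_1,\dots,\rho_D$ be distinct polynomials of degree less than $k_0$, to be chosen below. Let $o_1,\dots,o_D\in\mathbb R^{D-1}$ be the vertices of a centered regular simplex with side $\sqrt2$. Define the *blocks*

$$\mathcal C_{\tau,i}=\rho_i+g\cdot(\tau x^{21}+V_{20}).$$

Let $Z_\tau$ consist of the points

$$z(p)=\frac1{\sqrt2\,m}\big(\xi(p),\sqrt{k_0}\,o_i\big),\qquad p\in\mathcal C_{\tau,i},\quad1\le i\le D.$$

Parametrize a block by $p=p_0+ga$ with $a\in V_{20}$. Then $\xi(p)$ is $\xi(a)$ up to signs and a permutation of coordinates. The permutation is the same for all blocks.

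**Distances.** For $h=p+p'\ne0$, we have

$$m^2|z(p)-z(p')|^2=\#\{\alpha\in A:h(\alpha)\ne0\}+k_0\,1[g\nmid h]\ \ge\ m^2+k_0+20-\deg h.$$

Equality holds exactly when $h$ is split or is $g$ times a split polynomial. For equal labels $\tau$, we have $\deg h\le k_0+20$. For different labels, $\deg h=k_0+21$. So each $Z_\tau$ is a packing, and (Z2) holds.

The contacts inside a block are the edges of Lemma C.5. The contacts or tight pairs between two different blocks are the pairs with $a+a'\in\mathcal T$, for a set $\mathcal T$ as in Lemma C.3(b). Its modulus is $g$ if the indices $i$ differ, and $1$ if they agree.

**Rigidity and (Z3).** Take a velocity field as in (Z3), or one on a single $Z_\tau$ with zero strain on its contacts. Only the $\xi$-coordinates vary within a block. By Lemma C.5, the $\xi$-component of the velocity on each block is affine in $\xi$, with antisymmetric linear part. The strain between two blocks therefore has the form

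$$\sum_{\chi\ne\chi'}E_{\chi\chi'}\,\chi(a)\chi'(a')+\phi(a)+\phi'(a').$$

Put $a'=a+b$. The Fourier coefficient of $\psi(a)$ is

$$\sum_{\chi\ne\chi',\ \chi\chi'=\psi}E_{\chi\chi'}\,\chi'(b)+\hat\phi(\psi)+\hat\phi'(\psi)\,\psi(b),$$

and it vanishes for $b\in\mathcal T$. We show that it vanishes for all $b$.

- If the sum is empty, the coefficient depends only on $\psi(b)$. By Lemma C.3(b), $\psi$ takes all of its values on $\mathcal T$.
- Otherwise $\psi$ involves one or two points of $A$. Evaluations at any four points are linearly independent on $V_{20}$, so every factorization $\psi=\chi\chi'$ involves the same points. The coefficient thus depends only on the values of $b$ there. By Lemma C.3(b), all such values occur on $\mathcal T$.

So all strains vanish. This proves (Z3). Each $Z_\tau$ affinely spans its space, so it is also rigid.

**Stress.** Put $k=k_0+20$. For each nonzero residue $\rho$ modulo $g$, weight $h\in\mathcal S(\rho+gV_{20})$ by the sum of $(N^{-1}\mathbf 1)_\alpha$ over its roots. By Lemma C.3(a), normalizing gives a distribution $\pi_\rho$ of full support under which every $\alpha\in A$ is a root with the same probability $k/\ell$.

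This construction commutes with multiplication by nonzero scalars. So for every coordinate character $\chi$, the average of $\beta_\chi(\rho):=\mathbb E_{\pi_\rho}\chi$ over $\rho\ne0$ is

$$\bar\beta=\frac k\ell-\frac{1-k/\ell}{q-1}\ge\frac1q.$$

Set $\beta_\chi(0)=\bar\beta$, and choose the $\rho_i$ independently and uniformly. They are distinct with probability at least $1/2$, since $D^2\le q^{k_0}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have

$$
\frac1D\Big(1+\sum_{j\ne i}\beta_\chi(\rho_i+\rho_j)\Big)=\bar\beta+O(D^{-1/3})\quad\text{for all }i,\chi.\tag{5}
$$

Fix a choice with both properties. Give a contact $p,p'$ between blocks $i\ne j$ of $Z_\tau$ the weight $\pi_{\rho_i+\rho_j}(p+p')/D$. Since $\frac1D\sum_j(o_i-o_j)=o_i$, this resolves the simplex coordinates of the load $z\mapsto z$ exactly.

An edge with difference $h$ and weight $\omega$ contributes $\omega(1-\chi(h))z_\chi$ to the coordinate $\chi$. So the multiple of $z_\chi$ still needed in block $i$ is the left side of (5). We supply it using the edges inside the block, which are indexed by $h\in\mathcal S_0$ after the permutation of coordinates above.

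By symmetry, $\kappa_0=\mathbb E_{\mathcal S_0}(1-\chi)$ is independent of $\chi$, and it lies in $[1/2,2]$. Give the edge $h$ the weight

$$\frac{\bar\beta/\kappa_0+\Phi(h)}{|\mathcal S_0|},\qquad\Phi=\sum_\chi c_\chi(1-\chi).$$

Here $c$ is chosen so that $\mathbb E_{\mathcal S_0}\Phi\cdot(1-\chi)$ equals the corresponding error in (5), for every $\chi$. By (4), this linear system has a solution with $|c|=O(q^2D^{-1/3})$. Hence $|\Phi|=O(q^3D^{-1/3})=o(1/q)$, and the weights are positive. This proves (Z1).

**Property (Z4).** Between each block of $Z_\tau$ and each block of $Z_{\tau'}$, the tight pairs form a regular bipartite graph of positive degree. Give them equal weights that sum to $1/D$ at each point.

At a point $z$, the resolved load has the same simplex coordinates as $z$. Its coordinate $\chi$ is $z_\chi$ times a scalar that depends only on $\chi$ and the block. On each block, the coordinate characters have mean zero and are pairwise orthogonal. Also $\sum_io_i=0$. So the total force and total torque vanish on each of $Z_\tau$ and $Z_{\tau'}$. ∎
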